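# A Linking Obstruction to Mesh-Independent Multilevel Minimization in Non-Linear Elasticity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Material laws for rubber and soft tissue assign infinite energy to a volume element which is compressed to nothing. After a finite element discretization with mesh width $h$, one has to solve

$$u\in\mathcal B:\quad J(u)=\int_\Omega W(I+\nabla u)\,dx=\min! \tag{M}$$

where $\mathcal B$ is a box. The energy $J$ is finite only on the non-convex set of displacements which invert no element.

For such problems, Groß and Krause [9] proposed a V-cycle version of the recursive trust-region method RMTR$_\infty$ of [8], and applied it to an Ogden material in 3D. Their convergence statements are qualitative and concern a fixed mesh. For classes of convex energies, global multigrid rates with an explicit dependence on the number of levels are known (cf. [5, 11]). It is therefore natural to ask whether the results of [9] can be improved to a mesh-independent rate for the elastic energies which motivate them.

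Call a correction *inversion-free* if no element degenerates on the segment between the old and the new iterate. Nodal relaxations on any level have this property automatically, and flip-avoiding line searches [10] enforce it. The resulting step size restrictions are known to slow down particular methods in practice [12]. We show that no choice of search directions, coarse models or transfer operators removes the difficulty.

We consider a clamped cube, uniformly refined tetrahedral meshes, and a homogeneous material with a logarithmic volume barrier, such as the one in [9]. On every sufficiently fine mesh we construct an initial iterate with uniformly bounded gradient and the following properties.

- Reducing the energy error by a certain fixed factor takes at least $ch^{-1}$ inversion-free steps. These steps must move nodes at least $cN^{4/3}$ times in total, where $N$ is the number of unknowns.
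- Arbitrary corrections on fine grid patches of bounded size do not help, even if they pass through inverted configurations.
- $O(h^{-1})$ inversion-free steps lead to the undeformed state. A *single* coarse grid correction, which does pass through inverted configurations, already reduces the displacement gradient to $O(h)$.

This initial iterate has energy $O(|\ln h|)$. With bounded initial energy, the lower bound on the number of steps is $ch^{-1}|\ln h|^{-1/3}$. Thus, a globally mesh-independent method for this problem has to accept non-local corrections which cross the barrier.

The closest earlier results come from graph drawing. Linear lower bounds on the number of straight-line morphing steps are proved in [1, 2] for paths in the plane, and by Arseneva et al. [4] for paths in space. From [4] we take the idea that two linked coils with $K$ turns have linking number of order $K^2$, of which one step removes only $O(K)$. These results concern free paths and exact arrival at a target. Here, the coils have to be realized by a deformation of a complete uniform mesh with fixed boundary, and the remaining linking has to force a fixed fraction of the initial energy. Bounding an energy from below by an average linking number goes back to Arnold [3] and to Freedman and He [7]. Our bound is of a discrete nature and needs only the logarithmic barrier.

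The results are asymptotic worst-case statements about the energy, and the constants are not of practical size. They do not bound the time needed to approach a possibly non-minimal critical point. Moreover, RMTR$_\infty$ tests only the end point of a correction. For this algorithm we therefore obtain an alternative: either it needs the stated number of cycles, or it accepts a correction which is not inversion-free.

## 2 The Multilevel Setting

Let $\Omega=(-1,1)^3$ and $h_k=2^{-k}$ for $0\le k\le j$, and put $h=h_j$. The planes $x_i\in h_k\mathbb Z$ and $x_i-x_l\in h_k\mathbb Z$ cut $\Omega$ into the nested Kuhn triangulations, with six tetrahedra per cubic cell. Let $V_k$ be the space of continuous, piecewise affine vector fields on level $k$ which vanish on $\partial\Omega$. The displacements of finite energy form the set

$$\mathcal A=\{u\in V_j \mid \det(I+\nabla u)>0\text{ on every element}\}.$$

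We use the following special case of Ball's theorem [6, Theorem 2]. A Lipschitz map on $\overline\Omega$ which is the identity on $\partial\Omega$, and whose Jacobian determinant is bounded below by a positive constant, is a homeomorphism of $\overline\Omega$. Hence $\varphi=\mathrm{id}+u$ is injective for all $u\in\mathcal A$.

For definiteness, let $\mathcal B$ be given by the obstacles $-3$ and $3$, so that $\mathcal A\subset\mathcal B$, and put $J_*=\inf_{\mathcal B}J$. The lower bounds hold equally for every box which contains $0$ and the initial iterate.

We assume that $W$ is continuous and non-negative on $\{\det F>0\}$ and satisfies the following conditions.

(A1) There are $c_W,C_W>0$ such that $W(F)\ge c_W\big(|F|+\ln^+(1/\det F)\big)-C_W$.

(A2) For every $M$ there is $C_M$ such that $W(F)\le C_M\big(1+\ln^+(1/\det F)\big)$ whenever $|F|\le M$.

A *step* leads from $u\in\mathcal A$ to $u+s\in\mathcal A$. It is *inversion-free* if $u+\tau s\in\mathcal A$ for all $\tau\in[0,1]$. We do not require steps to decrease the energy.

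A nodal relaxation adds a vector multiple of one hat function of some level. Then $\nabla s$ has rank at most one on each element, so the determinant is affine in $\tau$. Such a step is therefore always inversion-free.

Given a set $S$ of fine grid nodes, let $\mu_S(s)$ be the number of nodes in $S$ at which $s\ne0$. Let $D(s)$ be the smallest $D$ such that $s$ vanishes outside a cube in $\overline\Omega$ consisting of $D^3$ fine cells. We assign to every step the cost

$$\operatorname{cost}_S=\begin{cases}\mu_S(s)&\text{if the step is inversion-free or }\mu_S(s)=0,\\ D(s)^4&\text{otherwise.}\end{cases}\tag{1}$$

In the constructions and lemmas, we rescale the reference and the deformed configuration by $1/h$. The nodes then lie in $\mathbb Z^3$, gradients are unchanged, and $J=\frac{h^3}{6}\sum_TW(\nabla\varphi|_T)$. We need two elementary properties of the mesh.

(T1) On the vertices of an element, each of the functions $x_i$ and $x_i-x_l$, $i\neq l$, takes exactly two values. These are consecutive integers.

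(T2) Each element has exactly one edge parallel to each coordinate axis. Its projection along that axis is a triangle of the planar mesh with edge vectors $\pm(1,0),\pm(1,1),\pm(0,1)$.

Throughout, $K$ is a sufficiently large power of two. The constants $c,C>0$ and those in $O(\cdot)$ depend at most on $W$. For $z\in\mathbb R^2$ or $z\in\mathbb R^3$ we write

$$\|z\|=\max\{0,z_1,z_2,\dots\}-\min\{0,z_1,z_2,\dots\}.$$

This is a norm, and $|z|_\infty\le\|z\|\le2|z|_\infty$.

## 3 Twisted Deformations

### 3.1 Twisting a Solid Torus

We first realize $K$ full turns of a solid torus within $O(K)$ mesh layers. The nodes slide along skew hexagons, and in two out of three layers they are collected at the corners.

Let $P:\mathbb R\to\mathbb R^3$ be $6$-periodic and affine between integers, with $P(0),\dots,P(5)$ equal to

$$(1,0,0),\ (1,1,0),\ (0,1,0),\ (0,1,1),\ (0,0,1),\ (1,0,1).$$

Put $d_m=P(m+1)-P(m)$. For $w=(a,b)$ let $\ell=a-b$ and

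$$X(\vartheta,w)=b\,(1,1,1)+\ell\,P(\vartheta),$$

which is linear in $w$. Every $x$ off the diagonal can be written as $X(\vartheta(x),w(x))$. Here $w(x)=(\max_i x_i,\min_i x_i)$, and the angle $\vartheta(x)$ is unique modulo $6$.

On the wedge $\mathcal C_m=\{m\le\vartheta\le m+1\}$, the coordinates of $x$ have a fixed order. Hence every element lies in one closed wedge. There, $a$ and $b$ are two of the coordinates, and $d_m$ is a unit vector along the third axis. The functions $(\vartheta-m)\ell$ and $(m+1-\vartheta)\ell$ are differences of coordinates.

For an integer $n$ and $\theta,\bar\theta\in[n,n+1]$ we have

$$X(\theta,w)=X(\bar\theta,w)+(\theta-\bar\theta)\,\ell\,d_n,\qquad \det\big[(w,z)\mapsto X(\bar\theta,w)+z\,d_n\big]=-1.\tag{2}$$

Indeed, the determinant equals $\det(P(n),(1,1,1),P(n+1))$. This is $-1$ for $n=0,1$, and replacing $n$ by $n+2$ permutes the coordinates cyclically.

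Let $R\in\{40K,80K\}$ and define

$$t(x)=\|w(x)-(R,-R)\|-K,\qquad U=\{x\mid t(x)\le18K\}.$$

We call $t(x)$ the *layer* of $x$. On each element, $t$ is one of $\pm a,\pm b,\pm(a-b)$ plus an integer, so it takes two consecutive values at the vertices. The set $U$ is a union of elements and a solid torus with core $X(\cdot,(R,-R))$. On $U$ we have $61K\le\ell\le179K$.

The nodes of $U$ lie on disjoint closed edge paths $X(\cdot,w)$, $w\in\mathbb Z^2$, which we call *rings*. A ring has $6\ell$ edges. By (T2), each element $T\subset U\cap\mathcal C_m$ has exactly one ring edge $[p,p']$, where $p'=p+d_m$.

For integers $i$ we set

$$\Theta(\vartheta,3i)=\vartheta+i,\qquad\Theta(\vartheta,3i+1)=\lceil\vartheta\rceil+i,\qquad\Theta(\vartheta,3i+2)=\lfloor\vartheta\rfloor+1+i.$$

This function is non-decreasing in both arguments, and $\Theta(\vartheta+6,\cdot)=\Theta(\vartheta,\cdot)+6$. For $r=0,\dots,18K$, let $\zeta_r$ be the piecewise affine map which fixes the nodes outside $U$ and satisfies

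$$\zeta_r(x)=X(\theta_r(x),w(x)),\qquad\theta_r(x)=\Theta\big(\vartheta(x),\max\{t(x),r\}\big)$$

at the nodes of $U$. Every $\zeta_r$ fixes $\partial U$, and $\zeta_{18K}=\mathrm{id}$. These maps collapse many elements. The next lemma opens all of them simultaneously.

**Lemma 1.** *There are piecewise affine maps $\psi_0,\dots,\psi_{36K-1}=\mathrm{id}$, equal to the identity outside $U$, such that every convex combination $\psi$ of two consecutive maps satisfies*

$$|\nabla\psi|\le CK,\qquad\det\nabla\psi\ge\tfrac12K^{-4}.$$

*Moreover, $\psi_0=\zeta_0+O(K^{-3})$, and $\psi_0$ fixes the nodes in the layers $0,18,\dots,18K$.*

*Proof. Step 1: angles around a ring edge.* Let $e=[p,p']\subset\mathcal C_m$ be a ring edge, and let $\mathcal N_e$ be the set of vertices of the elements of $U$ containing $e$. These elements lie in $\mathcal C_m$, and we choose $\vartheta\in[m,m+1]$ on them.

Apply (T1) to $(\vartheta-m)\ell$ and $(m+1-\vartheta)\ell$. It shows that $\mathcal N_e$ avoids the wall $\vartheta=m$ unless $\vartheta(p)=m$, and avoids the wall $\vartheta=m+1$ unless $\vartheta(p')=m+1$. Since $\ell>1$, at least one wall is avoided. For every integer $l$, the definition of $\Theta$ now gives:

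(a) The numbers $\Theta(\vartheta(x),l)$ and $\Theta(\vartheta(x),l+1)$, $x\in\mathcal N_e$, all lie in one interval $[n,n+1]$ with $n\in\mathbb Z$.

(b) If $\Theta(\vartheta(p),l)=\Theta(\vartheta(p'),l)$, then this value is an integer and equals $\Theta(\vartheta(x),l)$ for all $x\in\mathcal N_e$.

*Step 2: a determinant formula.* Fix $r<18K$ and $\tau\in[0,1]$, and put

$$\zeta=(1-\tau)\zeta_r+\tau\zeta_{r+1},\qquad\theta=(1-\tau)\theta_r+\tau\theta_{r+1}.$$

Let $T\subset U$ have the ring edge $e=[p,p']$ and further vertices $q_1,q_2$. Number them so that the vectors $f_i=w(q_i)-w(p)$ satisfy $\det(f_1,f_2)=1$. By (2),

$$\det(q_1-p,\ q_2-p,\ p'-p)=-1.\tag{3}$$

At the vertices of $T$, the numbers $\max\{t,r\}$ and $\max\{t,r+1\}$ together take at most two consecutive values. By (a), $\theta_r$ and $\theta_{r+1}$ lie in one interval $[n,n+1]$ there. Hence $\zeta(x)=X(\theta(x),w(x))$ at these vertices. With $\bar\theta=\theta(p)$ we get

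$$\zeta(q_i)-\zeta(p)=X(\bar\theta,f_i)+z_id_n,\qquad z_i=(\theta(q_i)-\bar\theta)\,\ell(q_i).$$

Define the linear form $\Lambda_T(Y)=-\det(\zeta(q_1)-\zeta(p),\zeta(q_2)-\zeta(p),Y)$. Then (2) yields

$$\Lambda_T\big(d_n+X(\bar\theta,\beta_1f_1+\beta_2f_2)\big)=1-\beta_1z_1-\beta_2z_2.\tag{4}$$

Let $r'\in\{r,r+1\}$. We say that $\zeta_{r'}$ *collapses* $e$ if $\theta_{r'}(p)=\theta_{r'}(p')$. If it does not, then $\zeta_{r'}(p')-\zeta_{r'}(p)$ is $d_n$ or $\ell(p)d_n$, and so

$$\Lambda_T\big(\zeta_{r'}(p')-\zeta_{r'}(p)\big)\ge1.\tag{5}$$

*Step 3: opening a collapsed edge.* Suppose that $\zeta_{r'}$ collapses $e$. We claim that there is a vector $Y_e$ with $|Y_e|\le C$ such that

$$\Lambda_T(Y_e)\ge1\qquad\text{for all }\tau\in[0,1]\text{ and all }T\subset U\text{ containing }e.\tag{6}$$

If $t(p)\le r$, then $t\le r+1$ on $\mathcal N_e$. By (a), the same $n$ serves for all $T$, and we take $Y_e=d_n$.

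Now let $t(p)\ge r+1$. By (b), $\bar\theta$ is an integer independent of $\tau$. Together with the monotonicity of $\Theta$, (b) also shows that

$$z_i>0\ \Rightarrow\ t(q_i)>t(p),\qquad z_i<0\ \Rightarrow\ t(q_i)<t(p).\tag{7}$$

Let $\xi$ be the sum of the planar edge vectors which lead from $w(p)$ to a lower layer, and write $\xi=\alpha_1f_1+\alpha_2f_2$. Then

$$t(q_i)>t(p)\ \Rightarrow\ \alpha_i\le0,\qquad t(q_i)<t(p)\ \Rightarrow\ \alpha_i\ge1.\tag{8}$$

To verify (8), number the six planar edge vectors $g_0,\dots,g_5$ cyclically, so that $g_{i-1}+g_{i+1}=g_i$. The vectors $f_1,f_2$ are consecutive among them. The level curves of $t$ in the $w$-plane are hexagons, and there are two cases.

- At a corner of a hexagon, we may assume that $g_0$ leads down, $g_1,g_5$ stay in the layer, and the others lead up. Then $\xi=g_0=g_1-g_2=-g_3=g_5-g_4$.
- At any other node, we may assume that $g_0,g_1$ lead down, $g_2,g_5$ stay in the layer, and the others lead up. Then $\xi=g_0+g_1=2g_1-g_2=g_2-2g_3=-g_3-g_4=g_5-2g_4=2g_0-g_5$.

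This proves (8). We take $Y_e=d_{\bar\theta}+X(\bar\theta,\xi)$. For each $T$, either $n=\bar\theta$ or $n=\bar\theta-1$.

If $n=\bar\theta$, then $z_1,z_2\ge0$, and (6) follows from (4), (7) and (8).

If $n=\bar\theta-1$, then $z_1,z_2\le0$. We have $d_{\bar\theta}-d_{\bar\theta-1}=X(\bar\theta,\eta)$, where $\eta=(0,1)$ for even $\bar\theta$ and $\eta=(-1,0)$ for odd $\bar\theta$. Thus $Y_e=d_n+X(\bar\theta,\xi+\eta)$. Being a planar edge vector, $\eta$ is one of $\pm f_1,\pm f_2,\pm(f_1-f_2)$. By (7) and (8), the coefficient $\beta_i$ of $\xi+\eta$ is therefore non-negative whenever $z_i<0$. Again, (4) gives (6).

*Step 4: perturbation.* The angle $\theta_{r'}$ increases by $6$ around each ring. Hence the edges collapsed by $\zeta_{r'}$ form disjoint paths of length $O(K)$. Define a nodal field $v_{r,r'}$ to be zero off these paths and at their first nodes, and by

$$v_{r,r'}(p')-v_{r,r'}(p)=Y_e$$

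along them. Then $|v_{r,r'}|\le CK$. With $\varepsilon=K^{-4}$ we put

$$\psi_{2r}=\zeta_r+\varepsilon v_{r,r},\qquad\psi_{2r+1}=\zeta_{r+1}+\varepsilon v_{r,r+1},\qquad0\le r<18K.$$

Let $\psi$ be a convex combination of two consecutive maps, and let $\zeta$ be the corresponding combination of their unperturbed parts. The image edges of $\zeta$ have length $O(K)$, and those of $\psi$ differ from them by $O(\varepsilon K)$. In particular, $|\nabla\psi|\le CK$.

On an element $T\subset U$, the vector $\psi(p')-\psi(p)$ is a convex combination of two vectors. Each of them is either a vector as in (5), up to $O(\varepsilon K)$, or exactly $\varepsilon Y_e$ with $Y_e$ as in (6). For the pair $\psi_{2r+1},\psi_{2r+2}$ we use here (5) and (6) both for $r$ with $\tau=1$ and for $r+1$ with $\tau=0$.

By (3) and linearity of the determinant in its last column, $\det\nabla\psi|_T$ is a convex combination of two numbers, each at least $1-C\varepsilon K^3$ or at least $\varepsilon(1-C\varepsilon K^2)$. For large $K$, both bounds exceed $\varepsilon/2$.

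Finally, a ring has no collapsed edge if $\max\{t,r'\}$ is divisible by $3$, and then $v_{r,r'}$ vanishes on it. This gives the remaining assertions. □

### 3.2 Two Linked Tori

Let $U$ be the torus with $R=40K$. Let $U'$ be the torus with $R=80K$, translated by $(-80K,0,80K)$.

The core of $U$ consists of six edges of the cube $[-40K,40K]^3$. One side of the core of $U'$ lies on the $x_2$-axis and has its midpoint at the origin. Its other sides lie in $\{|x|_\infty\ge80K\}$. In the maximum norm, the cores thus have distance at least $40K$, and each torus lies within $19K$ of its core. Consequently,

$$\operatorname{dist}_\infty(U,U')\ge2K,\qquad U\cup U'\subset\{|x|_\infty\le179K\}.\tag{9}$$

The core of $U$ bounds the union of the three faces $x_i=40K$ of its cube. The other core crosses this disc exactly once. Hence their linking number is $\kappa=\pm1$. From now on, $\psi_i$ denotes the map which acts as in Lemma 1 on both tori.

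Let $\sigma$ be the area form of the unit sphere, normalized to total area one. For a smooth map $Z$ from a square or triangle to $\mathbb R^3\setminus\{0\}$, put $A(Z)=\int(Z/|Z|)^*\sigma$. Then

$$|A(Z)|\le1\ \text{ if $Z$ is affine},\qquad|A(Z)|\le4\ \text{ if $Z$ is a polynomial of degree}\le2.\tag{10}$$

Indeed, the preimages of a regular value of $Z/|Z|$ are non-degenerate solutions of two polynomial equations of degree at most one or two, respectively. So (10) follows from Bézout's theorem and the area formula.

For disjoint oriented segments $e,e'$, parametrized affinely over $[0,1]$, the Gauss integral is $\omega(e,e')=A(Z)$ with $Z(y,y')=e(y)-e'(y')$. It satisfies

$$|\omega(e,e')|\le\min\Big\{1,\ \frac{|e|\,|e'|}{4\pi\operatorname{dist}(e,e')^2}\Big\}.\tag{11}$$

We extend $\omega$ bilinearly to chains. For disjoint closed polygons it is their linking number.

In $U$ we consider the $K^2$ segments

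$$\{(R+y,\ i_1,\ -R+i_2)\mid K\le y\le19K\},\qquad i_1,i_2\in\{1,\dots,K\},$$

oriented by increasing $y$. They lie in $\mathcal C_0$, and $t=y-K$ on them. Divide each segment into $K$ consecutive *blocks* of $18$ edges. Give the edges of the $i$-th block the weight $\chi=\min\{i,K+1-i\}/K$.

This defines a set $\mathcal E$ of $18K^3$ edges and a chain $\gamma=\sum_{e\in\mathcal E}\chi(e)\,e$. The same construction in $U'$ gives $\mathcal E'$ and $\gamma'$. All coefficients of the boundaries $\partial\gamma$ and $\partial\gamma'$ have modulus at most $1/K$.

Let $S$ be the set of end points of all these edges, so that $|S|\le72K^3$. For an injective, piecewise affine deformation $\varphi$ we define

$$H(\varphi)=\omega(\varphi\gamma,\varphi\gamma').$$

**Lemma 2.** *For large $K$ we have $|H(\psi_0)|\ge K^6/20$.*

*Proof.* Let $B$ be a block in $U$. Its end points are fixed by $\zeta_0$ and by $\psi_0$.

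By (a), $\zeta_0$ maps each edge of $B$ into a single wedge, on which $w$ is linear. The image therefore stays in $U$, and its angle runs between the values of $\theta_0$ at the two end points. Along $B$, the increment of $\theta_0$ exceeds that of $\vartheta$ by $6$. Hence the loop $\zeta_0B-B$ is homotopic in $U$ to the core.

The same holds for each block $B'$ in $U'$. By (9), a perturbation of size $O(K^{-3})$ does not change the linking number of these loops, so

$$\omega(\psi_0B-B,\ \psi_0B'-B')=\kappa.$$

The blocks have length $18$, their images have length $O(K)$, and the two loops have distance at least $K$. Thus (11) gives $\omega(\psi_0B,\psi_0B')=\kappa+O(1/K)$.

In each torus, the weights of the blocks sum to at least $K^3/4$. Therefore $|H(\psi_0)|\ge(1-C/K)K^6/16$. □

## 4 Lower Bounds for the Energy Reduction

We show that $H$ changes slowly, and that a large value of $H$ requires a large energy. The *mass* of a chain is the sum of the moduli of its coefficients. The chains $\gamma,\gamma'$ have mass $O(K^3)$, whereas their boundaries have mass $O(K^2)$.

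**Lemma 3.** *Every step from $\varphi_0=\mathrm{id}+u$ to $\varphi_1=\mathrm{id}+u+s$ satisfies*

$$|H(\varphi_1)-H(\varphi_0)|\le CK^2\operatorname{cost}_S.$$

*Proof.* If $\mu_S(s)=0$, then $H$ does not change.

Suppose that the step is inversion-free. Then all maps $\varphi_\tau=\varphi_0+\tau s$ are injective. For $e\in\mathcal E$ and $e'\in\mathcal E'$, the map

$$Z(\tau,y,y')=\varphi_\tau(e(y))-\varphi_\tau(e'(y'))$$

therefore has no zero on $[0,1]^3$. Since $\sigma$ is closed, the oriented integrals of $(Z/|Z|)^*\sigma$ over the six faces sum to zero.

The faces $\tau=0,1$ give the Gauss integrals. The integral over a face $y\in\{0,1\}$ depends only on $e'$ and the corresponding end point $p$ of $e$. We call it $A(p,e')$, and define $A(e,p')$ likewise. Summation with the weights gives

$$|H(\varphi_1)-H(\varphi_0)|\le\sum_{p,e'}|\partial\gamma(p)|\,\chi(e')\,|A(p,e')|+\sum_{e,p'}\chi(e)\,|\partial\gamma'(p')|\,|A(e,p')|.$$

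By (10), each term is at most $4/K$. A term vanishes unless one of its three nodes moves, and each node occurs in $O(K^3)$ terms. The sum is thus at most $CK^2\mu_S(s)$.

Now let the step be arbitrary, and let $s$ vanish outside a grid cube $Q$ of side $D=D(s)$. Then $s=0$ on $\partial Q$. If $D\ge2K$, the assertion follows from $|H|\le(18K^3)^2$. Otherwise, by (9) and symmetry, we may assume that $Q$ does not meet $U'$. Then $\varphi_0\gamma'=\varphi_1\gamma'$, and only the part $\gamma_Q$ of $\gamma$ inside $Q$ contributes to the change of $H$.

For a node $p\in Q$, let $\pi_p$ be the edge path parallel to the $x_3$-axis from the bottom face of $Q$ to $p$. An edge $e=[p,p']$ of $\gamma_Q$ and its projection $\bar e$ to that face enclose a strip $\Sigma_e$ of at most $2D$ mesh triangles, with

$$\partial\Sigma_e=\pi_p+e-\pi_{p'}-\bar e.$$

Put $\Sigma=\sum_{e\subset Q}\chi(e)\Sigma_e$, where the sum runs over the edges of $\gamma_Q$. Then

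$$\gamma_Q=\partial\Sigma+\sum_{e\subset Q}\chi(e)\,\bar e+\sum_{p\in Q}\partial\gamma_Q(p)\,\pi_p.$$

If $p$ lies on a face of $Q$ orthogonal to the $x_1$-axis, then $\pi_p\subset\partial Q$. For all other $p$ we have $|\partial\gamma_Q(p)|=|\partial\gamma(p)|\le1/K$. Hence

$$\gamma_Q=\partial\Sigma+\gamma_1+\gamma_2,$$

where $\gamma_1$ lies in $\partial Q$, the mass of $\Sigma$ is $O(D^4)$, and the mass of $\gamma_2$ is $O(D^4/K)$.

The chain $\gamma_1$ has the same image under $\varphi_0$ and $\varphi_1$. Let $\varphi$ be either of these injective maps. By (11), $|\omega(\varphi\gamma_2,\varphi\gamma')|\le CD^4K^2$. Stokes' theorem on the product of a triangle and an edge, together with (10), gives

$$|\omega(\varphi\,\partial\Sigma,\varphi\gamma')|\le\operatorname{mass}(\Sigma)\,\operatorname{mass}(\partial\gamma')\le CD^4K^2.$$

This proves the assertion. □

**Lemma 4.** *Let* (A1) *hold, let $K$ be large, and let $\varphi=\mathrm{id}+u$ with $u\in\mathcal A$. If $|H(\varphi)|\ge K^6/40$, then*

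$$\sum_TW(\nabla\varphi|_T)\ge cK^3\ln K.$$

*Proof.* For each $e\in\mathcal E\cup\mathcal E'$ choose an element $T_e\supset e$, and put $F_e=\nabla\varphi|_{T_e}$. By (T2), these elements are distinct. Call $e$ *long* if $|F_e|>\sqrt K$, and *short* otherwise.

If at least $K^3/2880$ edges are long, then (A1) bounds the sum from below by $cK^3\sqrt K$, and we are done.

Otherwise, by (11), the pairs $(e,e')\in\mathcal E\times\mathcal E'$ which contain a long edge contribute at most $K^6/160$ to $|H|$. Pairs of short edges whose images have distance at least $100\sqrt K$ contribute at most

$$\frac{(18K^3)^2}{4\pi\cdot10^4}\le\frac{K^6}{160}.$$

Each remaining pair contributes at most one. So there are at least $K^6/80$ pairs of short edges whose images are closer than $100\sqrt K$. One edge $e'$ occurs in at least $K^3/1440$ of these pairs.

The corresponding tetrahedra $\varphi(T_e)$ lie in a ball of radius $103\sqrt K$. Their interiors are disjoint because $\varphi$ is injective. Therefore their determinants $\det F_e$ sum to at most $CK^{3/2}$, and at least half of them satisfy $\det F_e\le CK^{-3/2}$. By (A1), each of these elements contributes at least $c\ln K$. □

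We now return to the original units and abbreviate

$$E_K=h^3K^3\ln K.$$

**Theorem 1.** *Let* (A1) *and* (A2) *hold. There are $c_0,C_0,K_0>0$, depending only on $W$, with the following property. For every power of two $K$ with $K_0\le K\le2^{-10}/h$, there are $u^0\in\mathcal A$ and a set $S$ of at most $72K^3$ nodes, contained in a cube of side $358Kh$, such that:*

(i) *$u^0$ vanishes outside a cube of side $2048Kh$, and*

$$|\nabla u^0|\le C_0,\qquad\det(I+\nabla u^0)\ge\tfrac12K^{-10},\qquad J(u^0)\le J(0)+C_0E_K.$$

(ii) *If $u$ is obtained from $u^0$ by steps whose costs* (1) *sum to at most $c_0K^4$, then $J(u)\ge c_0E_K$.*

(iii) *There is a sequence of $36K$ inversion-free steps from $u^0$ to $0$.*

(iv) *There is a correction $s\in V_k$, where $h_k=512Kh$, such that*

$$u^0+s\in\mathcal A,\qquad|\nabla(u^0+s)|\le C_0/K,\qquad J(u^0+s)\le J(0)+C_0E_K/\ln K.$$

*Proof.* We work in rescaled units and compress the twisted region by a coarse grid function. Let $L=512K$. For $\lambda\in(0,1]$, let $\rho_\lambda$ be the piecewise affine map on the Kuhn mesh of width $L$ which multiplies the nodes with $\|x\|\le L$ by $\lambda$ and fixes all others.

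Then $\rho_\lambda=\lambda\,\mathrm{id}$ on $\{\|x\|\le L\}$, and this set contains $U\cup U'$ by (9). Furthermore, $\rho_\lambda=\mathrm{id}$ on $\{\|x\|\ge2L\}$, and this set contains the boundary of the rescaled domain. Clearly $|\nabla\rho_\lambda|\le C$.

Any remaining coarse element has $\nu\in\{1,2,3\}$ vertices of norm $L$, while its other vertices have norm $2L$. On this element, the norm coincides with a linear form. Consider the matrix whose rows are $(1,\rho_\lambda(x))$, where $x$ runs through the vertices. Divide the $\nu$ inner rows by $\lambda$. The rows become

$$\Big(\tfrac2\lambda-1+\big(1-\tfrac1\lambda\big)\tfrac{\|x\|}{L},\ \ x\Big).$$

A column operation removes the term containing $\|x\|$. Thus $\det\nabla\rho_\lambda=\lambda^{\nu-1}(2-\lambda)$ on this element. In particular, $\det\nabla\rho_\lambda\ge\lambda^3$ everywhere.

Now fix $\lambda=K^{-2}$ and define

$$\varphi^i=\mathrm{id}+u^i=\rho_\lambda+\lambda(\psi_i-\mathrm{id}),\qquad0\le i<36K.$$

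This map equals $\lambda\psi_i$ on $\{\|x\|\le L\}$ and $\rho_\lambda$ elsewhere.

The first assertions of (i) follow from Lemma 1. By (A2), we have $W(\nabla\varphi^0)\le C\ln K$. Since $u^0$ is supported on $O(K^3)$ elements, the energy bound follows.

Gauss integrals are invariant under dilations. Hence Lemma 2 gives $|H(\varphi^0)|\ge K^6/20$. If $c_0$ is small enough, Lemma 3 shows that $|H|\ge K^6/40$ after any sequence of steps as in (ii). Lemma 4 then proves (ii).

By Lemma 1, the steps from $\varphi^i$ to $\varphi^{i+1}$ are inversion-free. They end at $\rho_\lambda$. The segment from $\rho_\lambda$ to the identity consists of the maps $\rho_{\lambda'}$ with $\lambda\le\lambda'\le1$, so this last step is inversion-free as well. This proves (iii).

For (iv), take $s=\mathrm{id}-\rho_\lambda$. Then $u^0+s=K^{-2}(\psi_0-\mathrm{id})$ has gradient $O(1/K)$, so it belongs to $\mathcal A$ for large $K$. It is supported on $O(K^3)$ elements, on which $W\le C$ by (A2). □

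If $W(I)=0$, then (iii) shows that the order $K^4$ in (ii) is sharp for this initial iterate. Likewise, (iv) shows that the exponent $4$ in (1) cannot be lowered. We do not claim that RMTR$_\infty$ finds the correction in (iv).

**Theorem 2.** *Let* (A1) *and* (A2) *hold. There are $q\in(0,1)$ and $c,C_1>0$, depending only on $W$, with the following property. Let $K$ and $u^0$ be as in Theorem* 1, *with $E_K\ge C_1J(0)$. An iteration in $\mathcal A$ which starts at $u^0$ and reaches*

$$J(u)-J_*<q\,\big(J(u^0)-J_*\big)\tag{12}$$

*has total cost greater than $c_0K^4$. In particular, it needs at least*

(i) *$cK/m$ cycles, if each cycle consists of at most $m$ inversion-free steps;*

(ii) *$cK/(mj)$ cycles, if each cycle consists of at most $m$ sweeps of nodal relaxations on each level;*

(iii) *$cK/(mD)$ cycles, if each cycle consists of at most $m$ inversion-free steps and of arbitrary steps on grid cubes of $D^3$ fine cells, $D\le K$, which cover no cell more than $m$ times.*

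*For small $h$, one can take $K=2^{-10}/h$, and then $J(u^0)\le C|\ln h|$. Alternatively, fix $E>0$ with $E\ge16C_1J(0)$. For small $h$, one can then choose $K$ such that*

$$K\ge c\,E^{1/3}h^{-1}|\ln h|^{-1/3},\qquad J(u^0)\le J(0)+C_0E.$$

*Proof.* Let $C_1=\max\{1,2/c_0\}$. Since $0\le J_*\le J(0)$, Theorem 1 gives $J(u^0)-J_*\le(1+C_0)E_K$. It also gives $J(u)-J_*\ge c_0E_K/2$ as long as the total cost is at most $c_0K^4$. This proves the first assertion with $q=\min\{1/2,\ c_0/(2+2C_0)\}$.

An inversion-free step costs at most $|S|\le72K^3$, which gives (i). At any point, at most four hat functions of one level are non-zero. A nodal sweep therefore costs at most $4|S|$, which gives (ii). In (iii), at most $Cm(K/D)^3$ of the cubes in one cycle meet $S$. A step on such a cube costs at most $D^4$, and a step on any other cube costs nothing.

For $K=2^{-10}/h$ we have $E_K=2^{-30}\ln K$, which exceeds $C_1J(0)$ for small $h$. For the last assertion, take the largest power of two with $E_K\le E$. For small $h$, it satisfies $K_0\le K\le2^{-10}/h$. Since $E_{2K}\le16E_K$, we have $E_K>E/16\ge C_1J(0)$. The bound on $K$ follows from $\ln K\le|\ln h|$. □

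## 5 Example

In this section we apply the results to the material law used in [9]. Up to an additive constant, its stored energy has the form

$$W(F)=\alpha_1\operatorname{tr}G+\alpha_2(\operatorname{tr}G)^2+\alpha_3\operatorname{tr}(G^2)-\alpha_4\ln\det F,\qquad G=\tfrac12(F^TF-I).$$

Suppose that $\alpha_3$, $\alpha_3+3\alpha_2$ and $\alpha_4$ are positive. This holds for the values $\alpha_2=-66$, $\alpha_3=236$ and $\alpha_4=100$ in [9].

The terms quadratic in $G$ are then bounded below by $\min\{\alpha_3,\alpha_3+3\alpha_2\}\operatorname{tr}(G^2)$, which grows like $|F|^4$. They dominate both $|\operatorname{tr}G|$ and $\ln^+\det F$. Hence, after adding a constant, $W$ is non-negative and satisfies (A1) and (A2).

A V-cycle of RMTR$_\infty$ with $m_1$ pre-smoothing and $m_2$ post-smoothing steps changes the fine level iterate at most $m_1+m_2+1$ times. Start it on the clamped cube at the iterate of Theorem 2 with $K=2^{-10}/h$. To reach (12), it must either perform at least

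$$\frac{c}{(m_1+m_2+1)\,h}$$

cycles, or accept a fine level update along which some element degenerates. This holds for all coarse objective functions, projections of iterates, radius updates and subproblem solvers.

A V-cycle which applies a fixed number of non-linear nodal Gauss–Seidel sweeps to $J$ on each level has no second option. It needs at least $c/(h|\ln h|)$ cycles to reach (12), if it reaches it at all.

Finally, consider the polyconvex neo-Hookean energy $W(F)=\frac12(|F|^2-3)-\ln\det F$. It is non-negative, satisfies (A1) and (A2), and has $W(I)=0$. Thus $u=0$ solves (M), and $E>0$ in Theorem 2 is arbitrary. The corresponding initial iterates have bounded gradients and shrinking supports. They tend to the solution in $L^\infty$ and in every $W^{1,p}$, $p<\infty$, as $h\to0$. Consequently, the methods in Theorem 2, with $m$ and $D$ fixed, have no mesh-independent rate of energy reduction on any fixed neighbourhood of the solution in these norms, nor on any sublevel set $\{J\le\delta\}$ with $\delta>0$.

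## References

[1] Alamdari, S., Angelini, P., Barrera-Cruz, F., Chan, T.M., Da Lozzo, G., Di Battista, G., Frati, F., Haxell, P., Lubiw, A., Patrignani, M., Roselli, V., Singla, S., Wilkinson, B.T.: How to morph planar graph drawings. *SIAM J. Comput.*, 46(2):824–852, 2017.

[2] Angelini, P., Da Lozzo, G., Di Battista, G., Frati, F., Patrignani, M., Roselli, V.: Morphing planar graph drawings optimally. In *ICALP 2014*, vol. 8572 of *Lecture Notes in Comput. Sci.*, 126–137. Springer, 2014.

[3] Arnold, V.I.: The asymptotic Hopf invariant and its applications. *Selecta Math. Soviet.*, 5(4):327–345, 1986.

[4] Arseneva, E., Bose, P., Cano, P., D'Angelo, A., Dujmović, V., Frati, F., Langerman, S., Tappini, A.: Pole dancing: 3D morphs for tree drawings. arXiv:1808.10738, 2018.

[5] Badea, L.: Global convergence rate of a standard multigrid method for variational inequalities. *IMA J. Numer. Anal.*, 34(1):197–216, 2014.

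[6] Ball, J.M.: Global invertibility of Sobolev functions and the interpenetration of matter. *Proc. Roy. Soc. Edinburgh Sect. A*, 88:315–328, 1981.

[7] Freedman, M.H., He, Z.-X.: Divergence-free fields: energy and asymptotic crossing number. *Ann. of Math.*, 134(1):189–229, 1991.

[8] Gratton, S., Mouffe, M., Toint, P.L., Weber-Mendonça, M.: A recursive trust-region method in infinity norm for bound-constrained nonlinear optimization. *IMA J. Numer. Anal.*, 28(4):827–861, 2008.

[9] Groß, C., Krause, R.: A recursive trust-region method for non-convex constrained minimization. In *Domain Decomposition Methods in Science and Engineering XVIII*, 137–144. Springer, 2009.

[10] Smith, J., Schaefer, S.: Bijective parameterization with free boundaries. *ACM Trans. Graph.*, 34(4), Article 70, 2015.

[11] Tai, X.-C., Xu, J.: Global and uniform convergence of subspace correction methods for some convex optimization problems. *Math. Comp.*, 71(237):105–124, 2002.

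[12] Zhu, Y., Bridson, R., Kaufman, D.M.: Blended cured quasi-Newton for geometric optimization. arXiv:1705.00039, 2017.
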